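# A short proof of asymptotic normality for the one-step estimator in high-dimensional sparse heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-step estimator of Wang and Loh for sparse linear models whose error variance is a known function of the predictors and the regression parameter. Their main theorem states that each coordinate of this estimator is asymptotically normal. We give a short proof in which the only imported concentration result is Bernstein's inequality. The key observation is that the Lasso depends on the noise through a low-dimensional projection. A single chi-squared bound then handles both the estimated weights and the estimated inverse matrix. The argument requires no support recovery, no second-order expansion of the weights, and no consistency of the inverse matrix in operator norm. It also shows that several hypotheses of the theorem can be dropped.

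## 1 Introduction

When observations have unequal variances, it is natural to weight them by estimates of their inverse variances. If the weights are computed from the same responses, they depend on the noise that they multiply. In high dimensions, this dependence also enters the approximate inverse used to debias the Lasso. That inverse solves a linear program, and need not even be continuous in the weights. This paper gives an elementary way to control the dependence.

**Problem setup.** Following Wang and Loh [13], we observe

$$y=X\beta^*+\varepsilon,\qquad \varepsilon\mid X\sim \mathcal N(0,W),\qquad W=\operatorname{diag}(W_1,\dots,W_N),\quad W_i=g(X_i,\beta^*).\tag{1}$$

The design $X\in\mathbb R^{N\times n}$ has rows $X_i^T$, the vector $\beta^*$ is sparse, and $g$ is known. The preliminary estimator is the Lasso,

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^n}\ \frac1{2N}\|y-X\beta\|_2^2+\lambda\|\beta\|_1.\tag{2}$$

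The main result of [13], Theorem 3 there, gives the limiting distribution of a weighted one-step correction of $\hat\beta$. The only proof known to us is the original one, which draws on two preliminary theorems and thirteen lemmas. It first excludes false positives of the Lasso by a primal-dual witness construction. It then expands the inverse weights to second order on the true support, and proves that the approximate inverse converges in the $\ell_\infty$ operator norm.

**Our contributions.**

(a) We replace those three arguments by one observation (Lemma 3). For *any* measurable vector-valued function $u$ of $(X,\hat\beta)$, the inner product of $u$ with the standardized noise is at most of order $\sqrt{s\log n}\,\|u\|_2$, where $s$ is the sparsity. It then suffices to bound one Euclidean norm, which Hölder's inequality does.

(b) We obtain the theorem under weaker hypotheses. Mutual incoherence, row sparsity of the inverse matrix, differentiability of $g$, and the extra sample size conditions such as $N\gtrsim s^5$ are not used.

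**Related work.** The split of a debiased estimator into a noise term and a bias term goes back to Zhang and Zhang [14], van de Geer et al. [10], and Javanmard and Montanari [5]. The linear program below is the CLIME program of Cai et al. [3]. Voltarelli and Oliveira [12] allow heteroscedastic errors and a non-sparse precision matrix, but do not weight by estimated variances. In logistic regression, Guo et al. [4] handle weights that depend on the preliminary estimator, without sample splitting, by empirical process methods. In both [4] and [12] the approximate inverse is computed from the design alone, so it does not depend on the noise.

Our ingredients have familiar sources. Lemma 2 is the Lasso analysis of Bickel et al. [2], with restricted eigenvalues obtained by entrywise approximation as in van de Geer and Bühlmann [9]. We prove it in full. Lemma 3 combines Scheffé's bound [8], simultaneity over submodels as in Berk et al. [1], and conditioning on a Gaussian projection as in Lee et al. [6]. Li [7] also uses the form of the Lasso on a fixed support to analyze a debiased estimator.

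**Notation.** Limits are taken as $N\to\infty$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$ independent of $N$ and of all indices, and $A\asymp B$ means $A\lesssim B\lesssim A$. For matrices, $\|\cdot\|_{op}$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The standard basis vectors are $e_j$.

## 2 The one-step estimator under heteroscedasticity

We first recall the procedure of [13].

**Algorithm 1** (Wang and Loh). *Input:* $X$, $y$, $g$, $\lambda$, $\mu$. *Output:* $\tilde\beta$.

1. Compute $\hat\beta$ from (2).
2. Form $\widehat W=\operatorname{diag}\big(g(X_i,\hat\beta)\big)_{i\le N}$ and $\widehat\Sigma_N=X^T\widehat W^{-1}X/N$.
3. Let $\widehat\Theta$ be the matrix with rows $\hat\theta_1^T,\dots,\hat\theta_n^T$, where
$$\hat\theta_j=\operatorname{argmin}\big\{\|\theta\|_1:\ \|\widehat\Sigma_N\theta-e_j\|_\infty\le\mu\big\}.\tag{3}$$
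4. Return $\tilde\beta=\hat\beta+\frac1N\widehat\Theta X^T\widehat W^{-1}(y-X\hat\beta)$.

Ties in either optimization problem may be broken by any fixed measurable rule applied to that problem's input. We call the algorithm *well defined* if all $\widehat W_i$ are positive and all the programs (3) are feasible. Otherwise its output is arbitrary.

In the assumptions below, $\sigma_x,c_{\min},c_{\max},L_1,L_g$ are fixed positive constants, while $n,s,L_2,M$ may vary with $N$.

**Assumption 1.** The support $S$ of $\beta^*$ has at most $s$ elements, where $1\le s<N\le n$.

**Assumption 2.** The rows $X_i$ are i.i.d., and $\mathbb E\exp(v^TX_i)\le\exp(\sigma_x^2\|v\|_2^2/2)$ for all $v$. Their covariance $\Sigma_x$ has eigenvalues in $[c_{\min},c_{\max}]$. Model (1) holds with $L_1\le W_i\le L_2$.

**Assumption 3.** For all $\beta$, we have $|g(X_i,\beta)-g(X_i,\beta^*)|\le L_g\|\beta-\beta^*\|_1$.

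**Assumption 4.** The matrix $\Theta^*=\big(\mathbb E[X_iX_i^T/W_i]\big)^{-1}$ has eigenvalues in $[c_{\min},c_{\max}]$, and its $\ell_\infty$ operator norm is at most $M$. Thus $\theta_j=\Theta^*e_j$ satisfies $\|\theta_j\|_1\le M$ for every $j$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that*

$$\tau:=\frac{L_2Ms^2(\log n)^{3/2}}{\sqrt N}\to0.\tag{4}$$

*Run Algorithm 1 with*

$$\lambda=a\sqrt{\frac{L_2\log n}N},\qquad \mu=b\left(\frac1{L_1}\sqrt{\frac{\log n}N}+s\sqrt{\frac{L_2\log n}N}\right),$$

*where $a$ and $b$ are bounded, $a\ge4(\lambda_{\max}(\Sigma_x)+4\sigma_x^2)^{1/2}$, and $b\ge b_0$. Here $b_0$ depends only on the fixed constants and the upper bound on $a$. Then, with probability tending to one, the algorithm is well defined and*

$$\Big\|\sqrt N(\tilde\beta-\beta^*)-\frac1{\sqrt N}\Theta^*X^TW^{-1}\varepsilon\Big\|_\infty\lesssim\sqrt\tau.\tag{5}$$

*For every $j\le n$, possibly depending on $N$,*

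$$\frac{\sqrt N(\tilde\beta_j-\beta_j^*)}{\sqrt{\Theta^*_{jj}}}\xrightarrow{d}\mathcal N(0,1).\tag{6}$$

*The same limit holds with $\hat\theta_j^T\widehat\Sigma_N\hat\theta_j$ in place of $\Theta^*_{jj}$.*

We prove the theorem in Section 4.

**Remark 1.** Theorem 1 contains Theorem 3 of [13], together with the studentized version in Remark 2 there. Our Assumptions 1, 2 and 4 are among the hypotheses of that theorem. Our Assumption 3 follows from its gradient bound by the mean value theorem. Its rate condition is (4) with the larger power $(\log n)^2$. Statement (6) is its conclusion $\sqrt N(\tilde\beta_j-\beta^*_j)\to\mathcal N(0,e_j^T\Theta^*e_j)$, normalized so that the variance may depend on $N$.

The conventions on constants are also those of the original proof. That proof treats $L_1$ as fixed. The tuning parameters are stated there with the symbol $\asymp$, and their constants are taken large enough in equation (5) and Appendix A.9 of [13].

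**Remark 2.** The remainder bound in Section 6.3.1 of [13] includes the term $kMs\log n\sqrt{L_2/N}$, where $k$ is the row sparsity of $\Theta^*$. The stated rate condition does not force this term to vanish when $k$ is large. In addition, the failure probabilities there are bounded by $cs^{-c'}$, which vanishes only if $s\to\infty$. The proof below covers every $k$, and also covers bounded $s$.

## 3 Discussion

The limiting distribution of the one-step estimator does not rely on the variable selection theory of [13], which we do not reprove. What matters is the number of variables that the Lasso selects, not their identity. Likewise, $\hat\theta_j$ need only approximate $\theta_j$ in prediction norm.

Two questions remain. First, Lemma 3 uses the independence of orthogonal projections of the noise, so going beyond the Gaussian errors assumed in [13] would require another argument. Second, we do not know whether the dependence on $s$ in (4) is necessary for this algorithm.

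## 4 Proof of the main result

Throughout, $N$ is sufficiently large. Put $\rho=\sqrt{(\log n)/N}$ and $\delta=s\sqrt{L_2}\,\rho$. Since $L_2\ge L_1$ and $M\ge\Theta^*_{jj}\ge c_{\min}$, we have

$$s\rho\lesssim\delta,\qquad s\lambda\asymp\mu\asymp\delta,\qquad M\delta\,s\log n\lesssim\tau,\qquad \sqrt N\,\delta^2\lesssim\tau.\tag{7}$$

In particular, $s\rho$, $\delta$ and $M\delta$ tend to zero. Define

$$\Delta=\hat\beta-\beta^*,\qquad \Gamma=\frac{X^TX}N,\qquad Z=\frac{W^{-1/2}X}{\sqrt N},\qquad \xi=W^{-1/2}\varepsilon,$$

so that $\xi\mid X\sim\mathcal N(0,I_N)$. Let $m=\lfloor256\,s\,c_{\max}/c_{\min}\rfloor+1$, and note that $m\asymp s$.

We use three lemmas, proved in Appendix A. The first two are standard.

**Lemma 1.** *The event $\mathcal E$ on which*

$$\|\Gamma-\Sigma_x\|_{\max}\le C\rho,\qquad \max_j\|Z^TZ\theta_j-e_j\|_\infty\le C\rho,\qquad \frac{\|X^T\varepsilon\|_\infty}N\le\frac\lambda2$$

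*has probability tending to one, for a suitable constant $C$.*

**Lemma 2.** *On $\mathcal E$, every set of at most $m$ columns of $X$ is linearly independent, $\|\Delta\|_1\lesssim\delta$, and $\hat\beta$ has at most $m$ nonzero entries.*

**Lemma 3.** *Let $u_1,\dots,u_n\in\mathbb R^N$ be arbitrary measurable functions of $(X,\hat\beta)$. With probability at least $\mathbb P(\mathcal E)-1/n$,*

$$|u_j^T\xi|\le4\sqrt{m\log n}\,\|u_j\|_2\qquad\text{for all }j.$$

The rest of the proof has two deterministic steps, both carried out on $\mathcal E$, and a conclusion. Step 1 shows that $\theta_j$ is feasible for (3). Step 2 shows that the vector multiplying $\xi$ in the estimator is close to $Z\theta_j$.

### 4.1 Step 1 of proof

Assumption 3 and Lemma 2 give $\max_i|\widehat W_i-W_i|\lesssim\delta$. Hence $\widehat W_i\ge L_1/2$, and the positive diagonal matrix $D=W\widehat W^{-1}$ satisfies

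$$\|D-I_N\|_{op}\lesssim\delta,\qquad \widehat\Sigma_N=Z^TDZ.$$

By Hölder's inequality,

$$\big|\,\|Z\theta_j\|_2^2-\Theta^*_{jj}\big|=\big|\theta_j^T(Z^TZ\theta_j-e_j)\big|\le CM\rho\to0.\tag{8}$$

Thus $\|Z\theta_j\|_2\lesssim1$. Also $\|Ze_l\|_2^2\le\Gamma_{ll}/L_1\lesssim1$ for every $l$. It follows that

$$\|\widehat\Sigma_N\theta_j-e_j\|_\infty\le C\rho+\max_l\|Ze_l\|_2\,\|D-I_N\|_{op}\,\|Z\theta_j\|_2\le b_0\delta$$

for a constant $b_0$ that does not involve $b$. Since $\mu\ge b\delta\ge b_0\delta$, each $\theta_j$ is feasible for (3), and the algorithm is well defined.

### 4.2 Step 2 of proof

Let $h_j=\hat\theta_j-\theta_j$. Both $\hat\theta_j$ and $\theta_j$ are feasible, so $\|\widehat\Sigma_Nh_j\|_\infty\le2\mu$. By optimality, $\|\hat\theta_j\|_1\le\|\theta_j\|_1\le M$. Therefore

$$\|D^{1/2}Zh_j\|_2^2=h_j^T\widehat\Sigma_Nh_j\le\|h_j\|_1\|\widehat\Sigma_Nh_j\|_\infty\le4M\mu.$$

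Define $u_j=DZ\hat\theta_j-Z\theta_j$. Then

$$\|u_j\|_2\le\|DZh_j\|_2+\|(D-I_N)Z\theta_j\|_2\lesssim\sqrt{M\mu}+\delta\lesssim\sqrt{M\delta}.\tag{9}$$

### 4.3 Conclusion of proof

Substituting $y-X\hat\beta=\varepsilon-X\Delta$ into the definition of $\tilde\beta$ gives

$$\sqrt N(\tilde\beta_j-\beta_j^*)=(Z\theta_j)^T\xi+u_j^T\xi+\sqrt N\,(e_j-\widehat\Sigma_N\hat\theta_j)^T\Delta.\tag{10}$$

Set $u_j=0$ when the algorithm is not well defined. Steps 2 and 3 of Algorithm 1 use the response only through $\hat\beta$, so $u_j$ is a measurable function of $(X,\hat\beta)$ and Lemma 3 applies. By (9), Lemma 2 and (7), with probability tending to one, the last two terms of (10) sum in absolute value to at most

$$4\sqrt{m\log n}\,\|u_j\|_2+\sqrt N\,\mu\|\Delta\|_1\lesssim\sqrt{M\delta\,s\log n}+\sqrt N\,\delta^2\lesssim\sqrt\tau,$$

simultaneously for all $j$. This is (5).

Given $X$, the first term of (10) is exactly $\mathcal N(0,\|Z\theta_j\|_2^2)$. By (8) and $\Theta^*_{jj}\ge c_{\min}$, the ratio $\|Z\theta_j\|_2^2/\Theta^*_{jj}$ tends to one in probability. Slutsky's theorem gives (6). Finally, on $\mathcal E$,

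$$\big|\hat\theta_j^T\widehat\Sigma_N\hat\theta_j-\Theta^*_{jj}\big|=\big|\hat\theta_j^T\widehat\Sigma_Nh_j+\theta_j^T(\widehat\Sigma_N\hat\theta_j-e_j)\big|\le3M\mu\to0,$$

which yields the studentized limit. ∎

## A Proofs

### A.1 Proof of Lemma 1

We use Bernstein's inequality in the following form [11, Lemma 2.7.7 and Corollary 2.8.3, after centering]. If the pairs $(U_i,V_i)$ are i.i.d. and both coordinates have sub-Gaussian norm at most $K$, then for an absolute constant $c>0$,

$$\mathbb P\left(\Big|\frac1N\sum_{i=1}^NU_iV_i-\mathbb E\,U_1V_1\Big|>K^2t\right)\le2e^{-cNt^2},\qquad0<t\le1.$$

Take $U_i=X_{il}$, and either $V_i=X_{ij}$ or $V_i=X_i^T\theta_j/W_i$. These variables have bounded sub-Gaussian norms, because $W_i\ge L_1$ and $\|\theta_j\|_2\le c_{\max}$. The two averages are $\Gamma_{lj}$ and $(Z^TZ\theta_j)_l$, with means $(\Sigma_x)_{lj}$ and $(e_j)_l$. Choose $t=\sqrt{3/c}\,\rho$. A union bound over the $2n^2$ averages gives the first two inequalities with probability at least $1-4/n$.

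Now condition on a design satisfying them. Then $\Gamma_{ll}\le\nu:=\lambda_{\max}(\Sigma_x)+4\sigma_x^2$ for all $l$, so each coordinate of $X^T\varepsilon/N$ is a centered Gaussian with variance at most $L_2\nu/N$. The third inequality therefore fails with probability at most $2n\exp\{-N\lambda^2/(8L_2\nu)\}\le2/n$. ∎

### A.2 Proof of Lemma 2

On $\mathcal E$ we have $|v^T(\Gamma-\Sigma_x)v|\le C\rho\|v\|_1^2$ for all $v$. Since $m\rho\to0$,

$$\tfrac12c_{\min}\|v\|_2^2\le v^T\Gamma v\le2c_{\max}\|v\|_2^2\qquad\text{whenever }\|v\|_1^2\le m\|v\|_2^2.\tag{A.1}$$

This covers all vectors with at most $m$ nonzero entries, and so proves the first claim.

Comparing the objective (2) at $\hat\beta$ and at $\beta^*$ gives

$$\tfrac12\Delta^T\Gamma\Delta\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).$$

Rearranging,

$$\Delta^T\Gamma\Delta+\lambda\|\Delta\|_1\le4\lambda\|\Delta_S\|_1\le4\lambda\sqrt s\,\|\Delta\|_2.$$

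In particular, $\|\Delta\|_1^2\le16s\|\Delta\|_2^2$, so (A.1) applies to $\Delta$ and yields $\|\Delta\|_2\le8\lambda\sqrt s/c_{\min}$. Hence

$$\Delta^T\Gamma\Delta+\lambda\|\Delta\|_1\le32s\lambda^2/c_{\min},\tag{A.2}$$

which proves the second claim.

If $\hat\beta_l\ne0$, stationarity gives $|(X^T\varepsilon/N-\Gamma\Delta)_l|=\lambda$, and so $|(\Gamma\Delta)_l|\ge\lambda/2$. Suppose there are at least $m$ such indices. Let $v$ equal the sign of $\Gamma\Delta$ on $m$ of them and zero elsewhere. By the Cauchy–Schwarz inequality, (A.1) and (A.2),

$$\frac{m^2\lambda^2}4\le(v^T\Gamma\Delta)^2\le(v^T\Gamma v)(\Delta^T\Gamma\Delta)\le\frac{64\,c_{\max}\,ms\lambda^2}{c_{\min}}.$$

This contradicts the choice of $m$. ∎

### A.3 Proof of Lemma 3

Condition on a design in which every set of at most $m$ columns is linearly independent. Then $\xi\sim\mathcal N(0,I_N)$, and $u_j=f_j(\hat\beta)$ for fixed measurable functions $f_j$.

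Fix $j$ and a set $A\subseteq\{1,\dots,n\}$ with $|A|\le m$. Let $\hat\beta^{(A)}$ minimize the objective (2) over vectors supported in $A$. It is unique by strict convexity, and it depends on $y$ only through

$$X_A^Ty=X_A^TX\beta^*+(W^{1/2}X_A)^T\xi,$$

where $X_A$ consists of the columns indexed by $A$. Hence $u=f_j(\hat\beta^{(A)})$ is a measurable function of $P\xi$, where $P$ is the orthogonal projection onto the column space of $W^{1/2}X_A$.

Let $w$ be the unit vector in the direction of $(I_N-P)u$, or zero if that vector vanishes. Since $u$ lies in the orthogonal sum of the range of $P$ and the span of $w$, the Cauchy–Schwarz inequality gives

$$(u^T\xi)^2\le\|u\|_2^2\,Q,\qquad Q=\|P\xi\|_2^2+(w^T\xi)^2.$$

The vector $w$ is a function of $P\xi$, which is independent of $(I_N-P)\xi$. Given $P\xi$, the variable $w^T\xi=w^T(I_N-P)\xi$ is therefore standard normal or zero. Also, $\|P\xi\|_2^2$ is chi-squared with $|A|\le m$ degrees of freedom. Thus $\mathbb Ee^{Q/4}\le2^{(m+1)/2}\le2^m$, and Markov's inequality gives

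$$\mathbb P(Q>16m\log n)\le2^mn^{-4m}.$$

There are at most $n(n+1)^m$ pairs $(j,A)$, and $2(n+1)\le n^2$. So, outside an event of probability at most $n^{1-2m}\le1/n$,

$$\big|f_j(\hat\beta^{(A)})^T\xi\big|\le4\sqrt{m\log n}\,\big\|f_j(\hat\beta^{(A)})\big\|_2\qquad\text{for all }j\text{ and all }|A|\le m.$$

On $\mathcal E$, Lemma 2 shows that the design is of the kind considered, and that the support $A$ of $\hat\beta$ has at most $m$ elements. For this $A$ we have $\hat\beta=\hat\beta^{(A)}$. Averaging over $X$ proves the lemma. ∎
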